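\documentclass[11pt, letterpaper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{An overlap gap for ground states of the mean-field Ghatak--Sherrington model with an anharmonic crystal field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study ground states of a soft-spin Ghatak--Sherrington model with Gaussian pair couplings and single-site energy $Dx^2-x^3/3-bx^4/4$. We take $D$ just above the value at which the zero configuration stops being optimal. If $b>2+\sqrt2$, a quadratic-time algorithm finds a near ground state, as in the SK model. If $2\le b<2+\sqrt2$, the near ground states have an overlap gap, and stable algorithms fail to find them. This class contains Lipschitz algorithms and normalized polynomials of degree $o(N)$. If $b$ is slightly less than $2$, the maximum energy is positive and of order $N$, but no stable algorithm attains any fixed positive fraction of it. Both hardness results carry over to spins in $\{0,\pm1,\dots,\pm S\}$ for large $S$, with rescaled cubic and quartic crystal fields.
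\end{abstract}

\section{Introduction}
Configurations of the Ghatak--Sherrington (GS) model \cite{GS77} are the points of
\[\Sigma_{S,N}=\{0,\pm1,\dots,\pm S\}^N .\]
We take zero external field and add a cubic and a quartic term to the usual crystal field $D$:
\[
H_{S,N}(\sigma)=\frac1{\sqrt N}\sum_{i<j}g_{i,j}\sigma_i\sigma_j+D\sum_i\sigma_i^2-\frac1{3\sqrt S}\sum_i\sigma_i^3-\frac b{4S}\sum_i\sigma_i^4 .
\]
The $g_{i,j}$ are independent standard Gaussians. We have $H_{S,N}(\sigma)=S\,H_N(\sigma/\sqrt S)$, where the soft-spin Hamiltonian on $\R^N$ is
\[
H_N(x)=\frac1{\sqrt N}\sum_{i<j}g_{i,j}x_ix_j+D\sum_ix_i^2-\sum_iW(x_i),\qquad W(x)=\frac{x^3}3+\frac{bx^4}4 .
\]
Any nonzero cubic coefficient can be brought to $1/3$ by rescaling $x$. A ground state is a maximizer of the Hamiltonian. The overlap is $R_{x,y}=\inner{x,y}/N$, and $R_{x,x}$ is the self-overlap.

The self-overlap is constant in the Sherrington--Kirkpatrick (SK) model and varies in the GS model. Much of the rigorous work on the GS model shows that the SK picture survives this change. This is so for the Parisi formula \cite{Pan05}, and at high temperature for the TAP equations \cite{AC21}, the overlap fluctuations \cite{SW24}, and the central limit theorem for the free energy, which Sheng \cite{She24} proved by stochastic calculus. We ask whether the SK picture of the ground state survives too. Montanari's algorithm \cite{Mon19} finds an SK ground state to any fixed relative accuracy, provided that the order parameter has no gap. The absence of a gap has now been proved at positive temperature \cite{Lop26a} and at zero temperature \cite{Che26,OAI26}. Gaps, and the resulting obstructions to algorithms, are known for interactions among four or more spins \cite{CGPR19,GJ21,GJW24,HS25a}. They also occur in quadratic problems under a sparsity constraint \cite{GL18,GJS21}. One might therefore expect every unconstrained model with Gaussian pair couplings and identical scalar spins to be easy to optimize. We show that this fails for the standard class of stable algorithms.

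An \emph{algorithm} is a sequence of measurable maps $\cA_N(g,\omega)\in\R^N$, where $\omega$ is an independent seed. Let $g'$ be an independent copy of $g$. The algorithm is \emph{stable} if, for some $L_N=o(N)$,
\begin{equation}\label{eq:stable}
\E\big|\cA_N(g,\omega)-\cA_N(e^{-s}g+\sqrt{1-e^{-2s}}\,g',\omega)\big|^2\le sL_NN\qquad\text{for all }s>0 .
\end{equation}
By the Hermite expansion, the left side is at most $2s\,\E\|\nabla_g\cA_N\|_F^2$. So polynomials of degree $o(N)$ with $\E|\cA_N|^2=O(N)$ are stable, and so are maps with Lipschitz constant $o(\sqrt N)$. Lipschitz maps cover the usual gradient and message passing methods run for a bounded time \cite{HS25a}. Our main result is the following.

\begin{theorem}\label{thm:main}
There is $b_0\in(1,2)$ such that for every $b>b_0$ with $b\ne2+\sqrt2$ there are $D_c$ and $\delta>0$ with the following properties. In probability, $\max H_N/N$ converges to $0$ if $D\le D_c$, and to a constant $E_*>0$ if $D_c<D<D_c+\delta$. For $D$ in the latter range:
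\begin{enumerate}
\item[(a)] If $b>2+\sqrt2$, then $D_c=-1$. For every $\eps>0$, some algorithm using $O(N^2)$ arithmetic operations reaches energy $(1-\eps)E_*N$ with probability tending to one. So does some stable algorithm.
\item[(b)] If $2\le b<2+\sqrt2$, then $D_c=-1$. For some $\eps>0$, every stable algorithm reaches energy $(1-\eps)E_*N$ with probability tending to zero.
\item[(c)] If $b_0<b<2$, then $D_c<-1$. For every $\eps>0$, every stable algorithm reaches energy $\eps N$ with probability tending to zero.
\end{enumerate}
\end{theorem}

In case (c), stable algorithms do no better, to leading order, than returning $x=0$. This comes from a jump of the self-overlap at $D_c$, which has no counterpart in the SK model. The obstruction is geometric, and in case (b) it takes the following form.

\begin{theorem}\label{thm:gap}
In case (b) there are $0<q_0<q_*$, with $q_0/q_*\to1/\sqrt2$ as $D\downarrow-1$, such that for every $\eps>0$ and all small enough $\eta>0$ the following holds with probability tending to one. All $x,y$ of energy at least $(E_*-\eta)N$ satisfy
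\[|R_{x,x}-q_*|\le\eps,\qquad R_{x,y}\notin[q_0+\eps,q_*-\eps],\]
and some such pair has $R_{x,y}<q_0+\eps$.
\end{theorem}

For discrete spins, we allow the output of an algorithm to be truncated to $[-S,S]^N$, and each coordinate to be rounded up or down in an arbitrary way.

\begin{corollary}\label{cor:GS}
Let $(b,D)$ be as in case (b) or (c), and let $S$ be fixed and large enough. Then $\max H_{S,N}\ge SE_*N/2$ with probability tending to one. The rounded output $\sigma$ of any stable algorithm satisfies $H_{S,N}(\sigma)\ge\rho\max H_{S,N}$ with probability tending to zero. Here $\rho$ is a constant less than $1$ in case (b), and any positive constant in case (c).
\end{corollary}

The lower bounds concern stable algorithms, not all polynomial-time algorithms. The constants $b_0$ and $\delta$ are not explicit. The cubic term is essential to the proof, and we make no claim about a purely quadratic crystal field.

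The main step is to solve the zero-temperature Parisi problem at small self-overlap $q$. By It\^o's lemma, its solution is governed by a quantity that tends to $36\big((b-2)^2-2\big)$ as $q\to0$. If this is positive, the order parameter increases on an interval. If it is negative, the order parameter has one step. That broken spin-flip symmetry can lead to one-step breaking near a positive critical temperature is an idea from physics \cite{GKS85}, where the one-step phase was predicted to become unstable on cooling. Here it occurs at zero temperature. Related anharmonic models are studied by the replica method in \cite{BLRUZ21,FU22}. The tools that turn the solution into bounds and algorithms are adapted from earlier work, which we credit where it is used.

\section{Set up}
Throughout, $b$ lies in a compact subset of $[1,\infty)$ and $D\in[-2,0]$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability exponentially small in $N$.

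Let $A$ be the GOE matrix with $A_{ij}=g_{i,j}/\sqrt N$ for $i<j$ and independent $\mathcal N(0,2/N)$ diagonal entries. For each $\eta>0$ we have $\|A\|\le2+\eta$ and $\max_i|A_{ii}|\le\eta$ w.o.p. Put $\|x\|_4=(N^{-1}\sum_ix_i^4)^{1/4}$. Since $W$ grows quartically, there is $C_0$ such that w.o.p.\ every $x$ with $H_N(x)\ge-N$ lies in $\cB=\{\|x\|_4\le C_0\}$. This is true whether or not the diagonal of $A$ is included in $H_N$, and on $\cB$ the diagonal contributes $O(\eta N)$. It therefore does not affect our statements, and from now on
\[H_N(x)=\tfrac12\inner{x,Ax}+D|x|^2-\sum_iW(x_i).\]
The quadratic form has covariance $NR_{x,y}^2/2$. When $\|A\|\le3$, H\"older's inequality gives
\begin{equation}\label{eq:lip}
|H_N(x)-H_N(y)|\le CN\|x-y\|_4,\qquad x,y\in2\cB .
\end{equation}
For $c\in[0,1]$ let $A^c=cA+\sqrt{1-c^2}A'$, where $A'$ is an independent copy of $A$. Let $H_N^c$ be the corresponding Hamiltonian.

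Next we define the Parisi functional. For $\lambda\in[1/2,3/2]$ let
\[\varphi_\lambda(x)=\max_{\sigma\in\R}\big\{x\sigma-\lambda\sigma^2/2-W(\sigma)\big\}.\]
Then $\varphi_\lambda'$ is the inverse of $\sigma\mapsto\lambda\sigma+\sigma^2+b\sigma^3$, whose derivative is at least $1/6$. Hence $0<\varphi_\lambda''\le6$, all higher derivatives are bounded, and $0\le\varphi_\lambda\le C(1+|x|^{4/3})$. Inverting the power series gives
\begin{equation}\label{eq:series}
\varphi_1'(x)=x-x^2+(2-b)x^3+5(b-1)x^4+(14-21b+3b^2)x^5+O(x^6).
\end{equation}
For $0<q\le1/100$ and measurable $\gamma:[0,q]\to[0,3]$, let $\Phi$ solve
\begin{equation}\label{eq:pde}
\partial_t\Phi+\tfrac12\big(\partial_x^2\Phi+\gamma(t)(\partial_x\Phi)^2\big)=0
\end{equation}
with $\Phi(q,\cdot)=\varphi_\lambda$, and set
\[\cP(q,\lambda,\gamma)=\Phi(0,0)+\frac{\lambda q}2-\frac12\int_0^qt\gamma(t)\,dt .\]
Write $u_n=\partial_x^n\Phi$. Let $B$ be a Brownian motion with filtration $\cF_t$, and let
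\[dX_t=\gamma(t)u_1(t,X_t)\,dt+dB_t,\qquad X_0=0 .\]
Inside expectations, $u_n$ is evaluated at $(t,X_t)$. We put
\[\alpha_t=u_1(t,X_t),\qquad\alpha=\alpha_q,\qquad\Gamma(t)=\E\alpha_t^2,\qquad G(t)=\int_t^q(\Gamma(s)-s)\,ds .\]
The identities in the next lemma are well known for Ising spins; see \cite{AC15} and \cite[Lemma 2.1]{Lop26b}.

\begin{lemma}\label{lem:pde}
For each $n\ge2$, $u_n$ is bounded uniformly in $(q,\lambda,\gamma)$. The functions $\Phi$ and $u_n$ depend continuously on $(\lambda,\gamma)\in\R\times L^1$, and $u_2>0$ if $\gamma$ is a step function. The process $\alpha_t$ is a martingale. With $F=\E u_3^2$ and $T=\E u_2^3$, we have $\Gamma'=\E u_2^2$ and, almost everywhere,
\begin{equation}\label{eq:ito}
\Gamma''=F-2\gamma T,\qquad F'=\E[u_4^2-6\gamma u_2u_3^2],\qquad T'=3\E[u_2u_3^2-\gamma u_2^4].
\end{equation}
Moreover,
\begin{align}
\frac{d}{ds}\Big|_{s=0+}\cP\big(q,\lambda,\gamma+s(\tilde\gamma-\gamma)\big)&=\frac12\int_0^q(\tilde\gamma-\gamma)(\Gamma(t)-t)\,dt,\label{eq:deriv}\\
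\cP(q,\lambda,\gamma)-\E[\alpha B_q-W(\alpha)]&=\frac\lambda2(q-\Gamma(q))+\frac12\int_0^q\gamma\,(\Gamma(t)-t)\,dt.\label{eq:dual}
\end{align}
\end{lemma}
\begin{proof}
First let $\gamma$ be a step function. If $\gamma=m$ on $[t,t')$, then
\[\Phi(t,x)=m^{-1}\log\E\exp\big(m\Phi(t',x+\sqrt{t'-t}\,Z)\big),\qquad Z\sim\mathcal N(0,1),\]
read as a plain expectation if $m=0$. Suppose $0<u_2(t',\cdot)\le K\le8$. The tilted law of $Z$ is then uniformly log-concave. Under this law, $u_2(t,x)$ is the mean of $u_2(t',\cdot)$ plus $m$ times the variance of $u_1(t',\cdot)$. The Brascamp--Lieb inequality gives $0<u_2(t,\cdot)\le(K^{-1}-m(t'-t))^{-1}$. By induction, $0<u_2\le(1/6-3q)^{-1}\le8$ everywhere. Higher derivatives are sums of means of bounded functions and joint cumulants of Lipschitz functions, so they too are bounded.

Let $\cL=\partial_t+\frac12\partial_x^2+\gamma u_1\partial_x$. Differentiating \eqref{eq:pde} gives
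\begin{equation}\label{eq:L}
\cL u_1=0,\qquad\cL u_2=-\gamma u_2^2,\qquad\cL u_3=-3\gamma u_2u_3 .
\end{equation}
For $n\ge4$, $\cL u_n+n\gamma u_2u_n$ is $\gamma$ times a polynomial in $u_3,\dots,u_{n-1}$. The Feynman--Kac formula gives the uniform bounds by induction on $n$. For two solutions, subtracting the equations gives
\[|\cL(u_n-\tilde u_n)|\le C\sum_{j\le n}|u_j-\tilde u_j|+C(1+|x|)|\gamma-\tilde\gamma| .\]
By Gronwall's inequality, $|u_n-\tilde u_n|\le C_n(1+|x|)(|\lambda-\tilde\lambda|+\|\gamma-\tilde\gamma\|_{L^1})$. The difference $w=\tilde\Phi-\Phi$ solves
\[\partial_tw+\tfrac12\partial_x^2w+\tfrac12\gamma(u_1+\tilde u_1)\partial_xw=-\tfrac12(\tilde\gamma-\gamma)\tilde u_1^2 .\]
These facts define the solution for measurable $\gamma$ by approximation, and they give continuity and \eqref{eq:deriv}. It\^o's lemma and \eqref{eq:L} give the martingale property, the formula for $\Gamma'$, and \eqref{eq:ito}.

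It\^o's lemma also gives $\Phi(0,0)=\E\varphi_\lambda(X_q)-\frac12\int\gamma\Gamma$. Since $\varphi_\lambda(X_q)=\alpha X_q-\lambda\alpha^2/2-W(\alpha)$ and $\E\alpha X_q=\E\alpha B_q+\int\gamma\Gamma$, we obtain \eqref{eq:dual}.
\end{proof}

We use the Parisi formula for bounded spins in the following normalization.

\begin{proposition}[\cite{Pan05,Pan18}]\label{prop:parisi}
For $\beta,M>0$,
\[
\lim_{N\to\infty}\frac1{\beta N}\E\log\int_{[-M,M]^N}e^{\beta H_N(x)}dx=\sup_{0\le v\le M^2}\ \inf_{\lambda,\gamma}\Big\{\Psi(0,0)+\frac{\lambda v}2-\frac12\int_0^vt\gamma(t)\,dt\Big\}.
\]
The infimum is over $\lambda\in\R$ and nondecreasing step functions $\gamma:[0,v]\to[0,\beta]$, and $\Psi$ solves \eqref{eq:pde} with
\[\Psi(v,x)=\frac1\beta\log\int_{-M}^Me^{\beta(x\sigma+(D-\lambda/2)\sigma^2-W(\sigma))}d\sigma .\]
\end{proposition}

\section{Proof of the main theorem}
We begin with the variational statement behind Theorem \ref{thm:main}.

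\begin{theorem}\label{thm:var}
Fix $b_*>1$ with $b_*\ne2+\sqrt2$. There are $\bar q>0$ and a neighborhood $U$ of $b_*$ such that, for $b\in U$ and $0<q\le\bar q$, we can choose $\lambda$ and a nondecreasing $\gamma$ with $\Gamma(q)=q$, $\Gamma'>0$ and
\begin{equation}\label{eq:e}
e(q):=\cP(q,\lambda,\gamma)=\E[\alpha B_q-W(\alpha)]=q+\tfrac34(2-b)q^2+O(q^3).
\end{equation}
\begin{enumerate}
\item[(i)] If $b_*>2+\sqrt2$, then $\Gamma(t)\ge t$ on $[0,q]$.
\item[(ii)] If $b_*<2+\sqrt2$, then $\gamma=m\mathbf 1_{[q_0,q]}$, where $m\to2$ and $q_0/q\to1/\sqrt2$ as $q\to0$. We have $G\ge0$ on $[0,q]$, $G(q_0)=0$, and $G>0$ on $(q_0,q)$. With $e(0)=0$, the function $e$ is smooth in $(q,b)\in[0,\bar q]\times U$.
\end{enumerate}
\end{theorem}

The proof rests on an expansion of $\Gamma$. We replace $\lambda$ by a parameter $\mu$ and rescale:
\[
\lambda=1+3(2-b)q+\int_0^q\gamma\,dt-\mu q,\qquad f(\tau)=\frac{\Gamma(q\tau)-q\tau}{q^2},\quad\tau\in[0,1].
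\]

\begin{lemma}\label{lem:exp}
As $q\to0$, uniformly in $\gamma$ and in bounded $\mu$,
\begin{equation}\label{eq:f}
f(\tau)=1+2\mu\tau+2\tau^2-2\int_0^\tau(\tau-s)\gamma(qs)\,ds+O(\sqrt q)\quad\text{in }C^1[0,1].
\end{equation}
Also $F=4+O(\sqrt q)$, $T=1+O(\sqrt q)$, and
\begin{equation}\label{eq:J}
J:=F'-2\gamma T'=36(b-2)^2-48\gamma+6\gamma^2+O(\sqrt q).
\end{equation}
\end{lemma}
\begin{proof}
Since $\alpha_t$ is a martingale and $|\alpha|\le6|X_q|$, we have $X_q=O(\sqrt q)$ and $X_q-B_q=O(q^{3/2})$ in every $L^p$. For $n\ge2$ the function $\cL u_n$ is bounded, so $u_n(t,X_t)=\E[\varphi_\lambda^{(n)}(X_q)\mid\cF_t]+O(q)$. By \eqref{eq:series} and $\lambda=1+O(q)$,
\[(u_2,u_3,u_4)=\big(1,\,-2,\,6(2-b)\big)+O(\sqrt q)\quad\text{in every }L^p .\]
With \eqref{eq:ito}, this gives the estimates on $F$, $T$ and $J$, and also $f''(\tau)=4-2\gamma(q\tau)+O(\sqrt q)$. By \eqref{eq:L} and Taylor's formula,
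\begin{align*}
u_1(0,0)&=\E\varphi_\lambda'(B_q)+O(q^{3/2})=-q+O(q^{3/2}),\\
u_2(0,0)&=\E\varphi_\lambda''(B_q)+\int_0^q\gamma\,\E u_2^2\,dt+O(q^{3/2})\\
&=\frac1\lambda+3(2-b)q+\int_0^q\gamma\,dt+O(q^{3/2})=1+\mu q+O(q^{3/2}).
\end{align*}
Hence $f(0)=1+O(\sqrt q)$ and $f'(0)=2\mu+O(\sqrt q)$. Integrating $f''$ twice gives \eqref{eq:f}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:var}]
In both cases $\gamma$ will vanish on $[0,q_0)$, where $q_0=\theta q$. By \eqref{eq:f},
\[(f(\theta),f'(\theta))=\Lambda(\mu,\theta)+O(\sqrt q),\qquad\Lambda(\mu,\theta)=(1+2\mu\theta+2\theta^2,\ 2\mu+4\theta).\]
The map $\Lambda$ vanishes at $p_0=(-\sqrt2,1/\sqrt2)$, where its Jacobian determinant is $4\sqrt2$.

(i) Take $\gamma(t)=k(t/q)\mathbf 1_{\{t\ge\theta q\}}$, where $k:[0,1]\to[1,3]$ is $1$-Lipschitz and $(\mu,\theta)$ lies in a small closed ball around $p_0$. These parameters form a compact convex subset of $C[0,1]\times\R^2$. Using the local inverse of $\Lambda$, define
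\[
\tilde k(\tau)=\frac{F(q\tau)}{2T(q\tau)},\qquad(\tilde\mu,\tilde\theta)=\Lambda^{-1}\big(\Lambda(\mu,\theta)-(f(\theta),f'(\theta))\big).
\]
This map is continuous by Lemma \ref{lem:pde}. We have $\tilde k=2+O(\sqrt q)$, $\tilde k'=O(q)$ and $(\tilde\mu,\tilde\theta)=p_0+O(\sqrt q)$. So for small $q$ Schauder's theorem gives a fixed point. There $\Gamma(q_0)=q_0$, $\Gamma'(q_0)=1$, and $\Gamma''=0$ on $(q_0,q)$. Thus $\Gamma(t)=t$ on $[q_0,q]$. On $[0,q_0]$ we have $\Gamma''=F\ge0$, so $\Gamma(t)\ge t$ there. Finally, differentiating $F=2\gamma T$ on $(q_0,q)$ gives
\[2T\gamma'=J=36\big((b-2)^2-2\big)+O(\sqrt q)>0,\]
so $\gamma$ is nondecreasing.

(ii) Take $\gamma=m\mathbf 1_{[\theta q,q]}$. We solve for $(\mu,\theta,m)$ the three equations
\begin{equation}\label{eq:three}
f(\theta)=0,\qquad f(1)=0,\qquad\int_\theta^1f(\tau)\,d\tau=0 .
\end{equation}
For $t=q_0+v(q-q_0)$ with $v\in[0,1]$, Girsanov's theorem gives
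\[\Gamma(t)=\E\big[u_1(t,B_t)^2\exp\big(m\Phi(t,B_t)-m\Phi(q_0,B_{q_0})\big)\big].\]
Write each Gaussian increment, here and in the formula for $\Phi$, as a multiple of a standard Gaussian. The growth bound on $\varphi_\lambda$ allows differentiation under the integrals. So $\Gamma(t)$ and $\cP$ are smooth functions of $(\sqrt q,b,\mu,\theta,m)$, with derivatives bounded uniformly in $v$. They are even in $\sqrt q$, hence smooth in $q$ up to $q=0$. Since $\Gamma(t)-t=O(q^2)$, the left sides of \eqref{eq:three} are also smooth up to $q=0$.

At $q=0$, \eqref{eq:f} shows that $f$ is a quadratic polynomial on $[\theta,1]$, with
\[(f(\theta),f'(\theta),f'')=(\Lambda(\mu,\theta),\,4-2m).\]
The left sides of \eqref{eq:three} are an invertible linear function of this triple. They therefore have a nondegenerate zero at $(p_0,2)$. The implicit function theorem gives a solution that is smooth in $(q,b)$, and then $e$ is smooth as well.

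By \eqref{eq:three}, both $G$ and $G'$ vanish at $q_0$ and at $q$. On $(q_0,q)$ we have $G''''=-\Gamma'''=-J$. This is positive for small $q$, by \eqref{eq:J} and $m\to2$. The error formula for Hermite interpolation gives
\[G(t)=\frac{G''''(t')}{24}(t-q_0)^2(q-t)^2>0,\qquad t\in(q_0,q),\]
for some $t'\in(q_0,q)$. In particular $1-\Gamma'(q_0)=G''(q_0)\ge0$. As $\Gamma$ is convex on $[0,q_0]$ and $\Gamma(q_0)=q_0$, we get $\Gamma(t)\ge t$ and $G(t)\ge0$ on that interval.

In both cases $\Gamma'=1+O(q)>0$, and the right side of \eqref{eq:dual} vanishes. It remains to expand $e$. Keep $\lambda$ fixed and replace $\gamma$ by $s\gamma$ with $s\in[0,1]$. The corresponding $\mu$ stays bounded, so $\Gamma(t)-t=O(q^2)$. By \eqref{eq:deriv},
\[
e(q)=\E\varphi_\lambda(B_q)+\frac{\lambda q}2+O(q^3)=\frac q2\Big(\lambda+\frac1\lambda\Big)+\frac34(2-b)q^2+O(q^3),
\]
and $\lambda+1/\lambda=2+O(q^2)$.
\end{proof}

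From now on $\lambda,\gamma,\alpha$ refer to this solution. We shrink $\bar q$ so that $e(q)\ge0.98q$ and, in case (ii), $q_0<0.99q$ and $1<m<3$.

We next show that the energy $e(q)+Dq$ is attained. Using a martingale as a certificate for the Parisi infimum follows \cite{AC15,Mou23}.

\begin{lemma}\label{lem:lower}
For $0<q\le\bar q$ and $\eta>0$, we have $\max H_N\ge(e(q)+Dq-\eta)N$ w.o.p.
\end{lemma}
\begin{proof}
Truncate $\alpha$ to $[-L,L]$. Then replace it by the constant $1$ on an independent event, which we include in $\cF_0$. Choose the probability of this event so that the resulting variable $a$ has $\E a^2=q$. Then $a\to\alpha$ in $L^4$ as $L\to\infty$. Neither operation increases $\E\Var(\,\cdot\mid\cF_t)$, so $a_t=\E[a\mid\cF_t]$ satisfies $\E a_t^2\ge\Gamma(t)$.

Apply Proposition \ref{prop:parisi} with $\beta\ge1$, $M=L+1$ and $v=q+1/(3\beta^2)$. Let $(\lambda',\gamma')$ be any pair in the infimum, and set $a_t=a$ on $[q,v]$. It\^o's lemma and completion of the square give
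\[\Psi(0,0)\ge\E\Psi\Big(v,B_v+\int_0^v\gamma'a_t\,dt\Big)-\frac12\int_0^v\gamma'\,\E a_t^2\,dt .\]
Restrict the integral defining $\Psi(v,\cdot)$ to $|\sigma-a|\le1/\beta$ and apply Jensen's inequality. The uniform law on this interval has mean $a$ and expected second moment $v$, so the terms in $\lambda'$ cancel. The expression in braces in Proposition \ref{prop:parisi} is therefore at least
\[\E[aB_q-W(a)]+Dq+\frac12\int_0^v\gamma'\,(\E a_t^2-t)\,dt-o_\beta(1),\]
uniformly in $(\lambda',\gamma')$. The integral over $[0,q]$ is at least $\gamma'(0)G(0)+\int G\,d\gamma'\ge0$. The integral over $[q,v]$ is at least $-\beta(v-q)^2/2=o_\beta(1)$. The left side of Proposition \ref{prop:parisi} is at most $\liminf N^{-1}\E\max_{[-M,M]^N}H_N+\beta^{-1}\log(2M)$. Let $\beta\to\infty$, take $L$ large, and use Gaussian concentration.
\end{proof}

The upper bounds are zero-temperature forms of those of Guerra \cite{Gue03} and Talagrand \cite{Tal06}. Let $d\in\{1,2\}$, and let $A_1,\dots,A_d$ be jointly Gaussian GOE matrices with entrywise correlations $C_{ll'}\ge0$. Put $\xi(Q)=\frac12\sum_{l,l'}C_{ll'}Q_{ll'}^2$. Take $d\times d$ matrices $0=Q_{-1}\preceq Q_0\preceq\dots\preceq Q_k$ and numbers $0<m_1<\dots<m_k$. Let $z_0,\dots,z_k\in\R^d$ be independent centered Gaussian vectors, where the covariance of $z_j$ is the entrywise product $C\circ(Q_j-Q_{j-1})$. Define
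\[Y_k=\sum_{l\le d}\varphi_\lambda\big((z_0+\dots+z_k)_l\big),\qquad Y_{j-1}=m_j^{-1}\log\E_{z_j}e^{m_jY_j}.\]

\begin{lemma}\label{lem:guerra}
With the maximum taken over $x=(x^1,\dots,x^d)$ whose overlap matrix is $Q_k$,
\[
\frac1N\E\max_x\sum_l\Big[\tfrac12\inner{x^l,A_lx^l}-\sum_iW(x_i^l)\Big]\le\E Y_0+\frac\lambda2\tr Q_k-\frac12\sum_{j=1}^km_j\big(\xi(Q_j)-\xi(Q_{j-1})\big).
\]
\end{lemma}
\begin{proof}
Consider the tree with leaves $\mathbb N^k$. Give the children of each vertex at depth $j-1$ the points of an independent Poisson process of intensity $m_je^{-m_j\ell}d\ell$. Let $\ell_a$ be the sum along the path to the leaf $a$. Adding i.i.d.\ marks $Y$ to such a process shifts it in law by $m_j^{-1}\log\E e^{m_jY}$. The $m_j$ increase, so the exponential moments needed to apply this rule level by level are finite.

Let $y_a$ and $z_{i,a}$, $i\le N$, be independent Gaussian processes on the tree with covariances $\xi(Q_{a\wedge a'})$ and $C\circ Q_{a\wedge a'}$. Here $a\wedge a'$ is the depth of the last common ancestor. Compare the processes
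\[\sum_l\tfrac12\inner{x^l,A_lx^l}+\sqrt N\,y_a\qquad\text{and}\qquad\sum_{i,l}(z_{i,a})_l\,x_i^l .\]
If $R$ is the overlap matrix between $x$ and $x'$, the first covariance exceeds the second by $N\xi(R-Q_{a\wedge a'})\ge0$, and the variances agree. Add $\ell_a-\sum_{i,l}W(x_i^l)$ to both. By the Sudakov--Fernique inequality, conditionally on $\ell$, the first has the smaller expected maximum. By the shift rule,
\[\E\max_a(\ell_a+\sqrt Ny_a)=\E\max_a\ell_a+\frac N2\sum_jm_j\big(\xi(Q_j)-\xi(Q_{j-1})\big).\]
Since $zx-W(x)\le\varphi_\lambda(z)+\lambda x^2/2$, the same rule bounds the second expected maximum by $\E\max_a\ell_a+N\E Y_0+N\lambda\tr Q_k/2$. Subtracting gives the claim.
\end{proof}

Take $d=1$ and approximate $\gamma$ by step functions. Then the expected maximum of $H_N/N$ on $\{R_{x,x}=q\}$ is at most $e(q)+Dq$ for $q\le\bar q$. For every $q>0$, the choice $k=0$, $\lambda=1$ bounds it by $e_{\rm RS}(q)+Dq$, where
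\[e_{\rm RS}(q)=\E\varphi_1(\sqrt q\,Z)+q/2 .\]
Put $\bar e=e$ on $[0,\bar q]$, with $e(0)=0$, and $\bar e=e_{\rm RS}$ on $(\bar q,\infty)$. The next lemma locates the self-overlap.

\begin{lemma}\label{lem:loc}
\begin{enumerate}
\item[(i)] For $\eta>0$, w.o.p.\ every $x$ with $H_N(x)\ge-N$ admits $q\ge0$ with $|R_{x,x}-q|\le\eta$ and $H_N(x)\le(\bar e(q)+Dq+\eta)N$.
\item[(ii)] If $b_*\ge2$, there is $\delta_1>0$ such that $e_{\rm RS}(q)\le(1-\delta_1)q$ for all $q\ge\bar q$ and all $b$ close enough to $b_*$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $-W(x)\le x^2/9$. So if $R_{x,x}$ is small enough, $q=0$ works. Any other $x\in\cB$ can be multiplied by a factor close to $1$ so that its self-overlap lies in a fixed finite set. Now use \eqref{eq:lip}, the bounds above, and Gaussian concentration.

(ii) Let $b\ge2$ and $x>0$. Put $u=\varphi_1'(x)>0$ and $v=-\varphi_1'(-x)>0$, so that $u+u^2+bu^3=x=v-v^2+bv^3$. The difference and the sum of these equations are
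\[(v-u)\big(1+b(u^2+uv+v^2)\big)=u^2+v^2,\qquad2x=(u+v)\big(1-(v-u)+b(u^2-uv+v^2)\big).\]
The first gives $v-u<u^2+v^2\le b(u^2-uv+v^2)$. The second then gives $u+v<2x$. Integrating, $\varphi_1(x)+\varphi_1(-x)<x^2$, so $e_{\rm RS}(q)<q$ for all $q>0$. The ratio $e_{\rm RS}(q)/q$ is continuous in $(q,b)$, and it tends to $1/2$ as $q\to\infty$, uniformly in $b$. The claim follows by compactness.
\end{proof}

We now turn the inequality $G>0$ into an overlap gap. The argument follows \cite{CGPR19} for $c=1$ and \cite{CHL18} for $c<1$. Fix $q\in(0,\bar q]$. Call $x$ \emph{$\eta$-good} for a Hamiltonian if $|R_{x,x}-q|\le\eta$ and the energy of $x$ is at least $(e(q)+Dq-\eta)N$.

\begin{lemma}\label{lem:ogp}
Assume case (ii) of Theorem \ref{thm:var}, and let $I\subset(q_0,q)$ be a compact interval. There is $\eta>0$ such that the following holds w.o.p., with constants uniform in $c\in[0,1]$ and $D$. If $x$ is $\eta$-good for $H_N$ and $y$ is $\eta$-good for $H_N^c$, then
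\[R_{x,y}\notin I\quad\text{if }c\ge0.01,\qquad R_{x,y}<0.99q\quad\text{if }c\le0.01 .\]
\end{lemma}
\begin{proof}
Fix $r\in I$ and $c\in(0,1]$. Apply Lemma \ref{lem:guerra} to $(A,A^c)$ with $k=2$, $m_2=m$ and
\[Q_0=\begin{pmatrix}q_0&q_0\\q_0&q_0\end{pmatrix},\qquad Q_1=\begin{pmatrix}r&r\\r&r\end{pmatrix},\qquad Q_2=\begin{pmatrix}q&r\\r&q\end{pmatrix}.\]
Let $B^1,B^2$ be Brownian motions with correlation $c$, and put $V_t=\Phi(t,B_t^1)+\Phi(t,B_t^2)$. The coordinates of $z_2$ are independent, so we may take $Y_1=V_r$. The bound reads
\begin{equation}\label{eq:2d}
\frac1{m_1}\E\log\E\big[e^{m_1V_r}\mid B_{q_0}^1,B_{q_0}^2\big]+\lambda q-\frac12\big[m_1(1+c)(r^2-q_0^2)+m(q^2-r^2)\big].
\end{equation}
We claim that it is less than $2e(q)$ for a suitable $m_1<m$.

If $c=1$, take $m_1=(m+s)/2$. Then \eqref{eq:2d} equals $2\cP(q,\lambda,\gamma+s\mathbf 1_{[q_0,r)})$. By \eqref{eq:deriv}, its derivative at $s=0$ is $G(q_0)-G(r)<0$. A small $s>0$ proves the claim.

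If $c<1$, take $m_1=m/(1+c)$. By It\^o's lemma, the drift of $e^{m_1V_t}$ on $[q_0,r]$ is
\[-\tfrac12cm_1^2e^{m_1V_t}\big(u_1(t,B_t^1)-u_1(t,B_t^2)\big)^2 .\]
It is almost surely negative, because $u_2>0$ and $B_t^1\ne B_t^2$. So the first term of \eqref{eq:2d} is less than $\E V_{q_0}=2\Phi(0,0)$. The other terms add up to $\lambda q-\int_0^qt\gamma\,dt$, which proves the claim.

Suppose that $x,y\in\cB$ have overlap matrix within $\eta$ of $Q_2$. As $Q_2$ is positive definite, a $2\times2$ matrix within $O(\eta)$ of the identity maps $(x,y)$ to a pair with overlap matrix $Q_2$. By \eqref{eq:lip}, the energies change by $O(\eta N)$. When $\|A\|,\|A'\|\le3$, the energy per site on $\cB$ is also uniformly continuous in $c$. So the claim and Gaussian concentration exclude $\eta$-good pairs for all parameters in a neighborhood of $(c,r)$, if $\eta$ is small. Finitely many such neighborhoods cover $[0.01,1]\times I$.

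Now let $c\le0.01$ and $R_{x,y}\ge0.99q$. Write
\[\inner{x,Ax}+\inner{y,A^cy}=\inner{x,(A+A^c)x}+\inner{y-x,A^c(y+x)} .\]
The GOE norm bounds and $-W(x)\le x^2/9$ give, w.o.p.,
\[\frac{H_N(x)+H_N^c(y)}N-2Dq\le\Big(\sqrt{2.02}+2\sqrt{1-0.99^2}+\frac29\Big)q+o_\eta(1)\le1.93q+o_\eta(1).\]
Since $2e(q)\ge1.96q$, this is impossible for an $\eta$-good pair when $\eta$ is small.
\end{proof}

The gap obstructs stable algorithms. We use the interpolation argument of \cite{GJ21,GJW24}, in the Markov chain form of Huang and Sellke \cite{HS25b}. Let $I_0=[0.99q,0.995q]$, and let $\eta_0<0.005q$ be a constant given by Lemma \ref{lem:ogp} for $I_0$.

\begin{lemma}\label{lem:hard}
Assume case (ii) of Theorem \ref{thm:var}. Let $E$ be such that w.o.p.\ every point of $\cT=\{H_N\ge EN\}$ is $\eta_0$-good. Put $\kappa=q/600$. Then the output of a stable algorithm lies within distance $\kappa\sqrt N$ of $\cT$ with probability tending to zero.
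\end{lemma}
\begin{proof}
Suppose the algorithm succeeds in this sense with probability at least $p>0$ along a subsequence. We may assume $L_N\ge1$ in \eqref{eq:stable}. Put $s=p^2\kappa^2/(2L_N)$, and let $K=o(N)$ be the least power of $2$ with $Ks\ge5$. Sample the stationary Ornstein--Uhlenbeck process on the disorder at times $0,s,\dots,Ks$, keeping the seed fixed. This is a reversible Markov chain whose kernel is positive semidefinite.

Call a step \emph{fine} if the algorithm succeeds at both ends and the two outputs are within $\kappa\sqrt N$ of each other. Success at both ends has probability at least $p^2$, by positive semidefiniteness. By Markov's inequality, a step is then fine with probability at least $p^2-sL_N/\kappa^2=p^2/2$. Let $\pi_n$ be the probability that $n$ consecutive steps are fine. Conditioning on the middle state and using reversibility gives $\pi_{2n}\ge\pi_n^2$. Hence $\pi_K\ge(p^2/2)^K=e^{-o(N)}$.

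If all steps are fine, we can choose points $x^0,\dots,x^K$ in the successive sets $\cT$ with $|x^{k+1}-x^k|\le3\kappa\sqrt N$. Outside an event of probability $(K+1)e^{-\Omega(N)}$, they are all $\eta_0$-good and Lemma \ref{lem:ogp} applies to each pair $(x^0,x^k)$. Then $R_{x^0,x^k}$ starts above $0.995q$, ends below $0.99q$ because $e^{-5}<0.01$, and avoids $I_0$. But its increments are at most $3\kappa$, the length of $I_0$. So $\pi_K\le e^{-\Omega(N)}$, a contradiction.
\end{proof}

The last ingredient is the algorithm. It is a version of incremental message passing \cite{Mon19,AMS21,Sel24}, which we analyze by Gaussian conditioning as in \cite{Bol14}.

\begin{lemma}\label{lem:alg}
Assume case (i) of Theorem \ref{thm:var}, and let $0<q\le\bar q$ and $\eta>0$. Some algorithm using $O(N^2)$ arithmetic operations reaches energy $(e(q)+Dq-\eta)N$ with probability tending to one. So does some stable algorithm.
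\end{lemma}
\begin{proof}
Replace the martingale $\alpha_t$ by the constant $\sqrt q$ on an independent event of small probability, included in $\cF_0$. Call the result $a_t$. Then $\E a_q^2=q$, and $t<\E a_t^2<q$ for $t<q$. So the times $s_0=0$, $s_{k+1}=\E a_{s_k}^2$ increase strictly to $q$. Put
\[h_k=a_{s_k},\qquad Z_{k+1}=\frac{B_{s_{k+1}}-B_{s_k}}{\sqrt{s_{k+1}-s_k}} .\]
The variable $h_k$ is a function of $Z_1,\dots,Z_k$ and of auxiliary randomness independent of the $Z_j$, namely the event above and the Brownian bridges. With $h_{-1}=0$, the increments $h_k-h_{k-1}$ are orthogonal and have second moments $s_{k+1}-s_k$. Let $\hat h_0,\dots,\hat h_K$ be the Gram--Schmidt orthonormalization of $h_0,\dots,h_K$, and define
\[\mathcal V=\sum_{k<K}\E[\hat h_kh_K]\,\E[Z_{k+1}h_K]+\E[Dh_K^2-W(h_K)].\]
Since $\E[\hat h_kh_K]=\sqrt{s_{k+1}-s_k}$, the sum equals $\E[B_{s_K}h_K]$. By \eqref{eq:e}, we have $\mathcal V>e(q)+Dq-\eta$ if the event has small enough probability and $K$ is large. The expression $\mathcal V$ is continuous in $(h_k)\in(L^4)^{K+1}$ near a linearly independent family. So we may keep this inequality while taking each $h_k$ to be a bounded, piecewise linear function of $Z_1,\dots,Z_k$ and of a finite-dimensional auxiliary Gaussian vector.

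The algorithm draws an auxiliary vector $\omega_i$ for each site, and the diagonal of $A$. For $k=0,\dots,K$ it computes
\[x_i^k=h_k(\omega_i,z_i^1,\dots,z_i^k),\qquad z^{k+1}=P_kA\hat x^k .\]
Here $\hat x^0,\dots,\hat x^k$ is the Gram--Schmidt orthogonalization of $x^0,\dots,x^k$, normalized to length $\sqrt N$, and $P_k$ projects onto the orthogonal complement of their span. The output is $x^K$, and the cost is $O(N^2)$.

Condition on the $\omega_i$ and on $A\hat x^0,\dots,A\hat x^{k-1}$. Then $\hat x^k$ is determined. By induction and orthogonal invariance, $P_{k-1}AP_{k-1}$ has the law of the same compression of a fresh GOE matrix. Hence $\inner{\hat x^k,A\hat x^k}=O_P(\sqrt N)$, and $z^{k+1}$ is the image under $P_k$ of a fresh standard Gaussian vector. It differs from that vector by $O_P(1)$ in norm. By the law of large numbers, the empirical law of $(\omega_i,z_i^1,\dots,z_i^K)$ converges, together with its second moments, to the product Gaussian law. Write $x^K=\sum_kc_k\hat x^k$. Then $c_k\to\E[\hat h_kh_K]$ and
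\[\tfrac12\inner{x^K,Ax^K}=\sum_{k<K}c_k\inner{z^{k+1},x^K}+O_P(\sqrt N).\]
Thus $H_N(x^K)/N\to\mathcal V$ in probability.

With probability tending to one, $\|A\|\le3$ and the overlap matrix of $x^0,\dots,x^K$ is uniformly positive definite. For a fixed seed, induction on $k$ shows that $x^K$ is an $O(1)$-Lipschitz function of $g$ on this event. Fixing a typical seed and extending by Kirszbraun's theorem gives a stable algorithm with the same guarantee.
\end{proof}

We can now put the pieces together.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $b_*=b$ if $b\ge2$, and $b_*=2$ in case (c). At $b=2$, the definition of $\varphi_1$ together with \eqref{eq:e} and \eqref{eq:series} gives
\[e(q)=\E[\alpha B_q-W(\alpha)]\le e_{\rm RS}(q)=q-40q^3+O(q^4).\]
So at $b=2$ we have $e''(0)=0$ and $e'''(0)<0$. For $2<b<2+\sqrt2$ we have $e''(0)<0$. By smoothness we can shrink $\bar q$ so that, on $[0,\bar q]$, the function $e$ is strictly concave in case (b), and $e(q)/q$ has negative second derivative for all $b$ near $2$.

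Let $D<-1+\delta_1$, with $\delta_1$ from Lemma \ref{lem:loc}. Then $\bar e(q)+Dq<0$ for $q>\bar q$. Lemmas \ref{lem:lower} and \ref{lem:loc}, and $H_N(0)=0$, give
\[\frac1N\max H_N\longrightarrow E_*=\sup_{0\le q\le\bar q}\big(e(q)+Dq\big)\quad\text{in probability}.\]
If $b\ge2$, then $e(q)\le e_{\rm RS}(q)<q$ and $e(q)/q\to1$ as $q\to0$. So $E_*=0$ at $D=-1$ and $E_*>0$ for $D>-1$. In every case, the statement for $D<D_c$ follows from that for $D=D_c$ by monotonicity.

(a) Apply Lemma \ref{lem:alg} with a $q$ that nearly attains the supremum.

(b) For $D+1>0$ small, $e(q)+Dq$ has a unique maximizer $q_*\in(0,\bar q)$, and $q_*\to0$ as $D\downarrow-1$. Take $q=q_*$. By Lemma \ref{lem:loc}, for each $\eta>0$ there is $\eps>0$ such that w.o.p.\ every $x$ with $H_N(x)\ge(1-\eps)E_*N$ is $\eta$-good. Now apply Lemma \ref{lem:hard}.

(c) The strictly concave function $e(q)/q$ has value $1$ and slope $\frac34(2-b)>0$ at $q=0$. Its slope at $\bar q$ is negative if $b_0$ is close enough to $2$. So it has a unique maximizer $q_c\in(0,\bar q)$. Put $D_c=-e(q_c)/q_c<-1$. Then $E_*=0$ at $D_c$, and $E_*>0$ for $D>D_c$.

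Take $q=q_c$, and recall that $\eta_0$ does not depend on $D$. Choose $\delta<\min(\eta_0,-1-D_c)$ so small that $e(q')/q'>-D_c-\delta$ implies $|q'-q_c|\le\eta_0/2$. Let $D_c<D<D_c+\delta$ and $\eps>0$, and apply Lemma \ref{lem:loc} with $\eta<\min(\eps,\eta_0/2)$. W.o.p., every $x$ with $H_N(x)\ge\eps N$ has $R_{x,x}$ within $\eta$ of some $q'$ with $\bar e(q')+Dq'>0$. Such a $q'$ lies in $(0,\bar q]$ and is within $\eta_0/2$ of $q_c$. Also $e(q_c)+Dq_c=(D-D_c)q_c<\eta_0$. So every such $x$ is $\eta_0$-good, and Lemma \ref{lem:hard} applies with $E=\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Let $q=q_*$ be as in the proof of (b), and let $q_0$ be given by Theorem \ref{thm:var}. The first assertion follows from the localization in that proof and Lemma \ref{lem:ogp} with $c=1$.

For the second, fix a large $K$ and let $x^k$ maximize $H_N^{c_k}$, where $c_k=\cos(\pi k/2K)$ and $0\le k\le K$. W.o.p.\ the sequence $R_{x^0,x^k}$ jumps over $I_0$, so $|x^{k+1}-x^k|\ge0.005q\sqrt N$ for some $k$. Also $\|A^{c_{k+1}}-A^{c_k}\|\le C/K$, so both points have $H_N^{c_k}$-energy at least $(E_*-C'/K)N$. Each $A^{c_k}$ is a GOE matrix. Hence, with probability at least $1/(2K)$,
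\[\max\big\{\min(H_N(x),H_N(y)):\ x,y\in\cB,\ |x-y|\ge0.005q\sqrt N\big\}\ge(E_*-C'/K)N .\]
By Gaussian concentration this holds w.o.p.\ with $2C'$ in place of $C'$. Take $K>2C'/\eta$. We may assume that $\eps$ is small. Then such a pair has $R_{x,y}\le q_*-\eps$, and the first assertion forces $R_{x,y}<q_0+\eps$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:GS}]
Truncating a point of $\cB$ to $[-\sqrt S,\sqrt S]^N$ moves it by at most $C\sqrt{N/S}$ in Euclidean norm, and does not increase any $W(x_i)$. Rounding to the grid $S^{-1/2}\mathbb Z^N$ then costs at most $CN/\sqrt S$ in energy, by \eqref{eq:lip}. So w.o.p.
\[\max H_{S,N}\ge S(E_*-C/\sqrt S)N .\]
Truncation and division by $\sqrt S$ preserve stability. After these operations the output of the algorithm is within $\sqrt{N/S}$ of $\sigma/\sqrt S$, and $\sqrt{N/S}\le\kappa\sqrt N$ for large $S$. In case (b), take $\rho=1-\eps/2$ and apply Lemma \ref{lem:hard} with $E=(1-\eps)E_*$. In case (c), apply it with $E=\rho E_*/2$. The required size of $S$ does not depend on $\rho$, because $\kappa$ does not depend on $E$.
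\end{proof}

\end{document}
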